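# Randomised cuts for two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

## The optimal exponent for log-concave right-hand sides

**Abstract**

We consider two-stage stochastic linear programs with complete fixed recourse and $n$ first-stage variables. Only the right-hand side is random, and it depends affinely on $d$ parameters with a log-concave density. Dyer, Kannan and Stougie solved such problems to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. The best general bounds published since require order $\epsilon^{-2}$ second-stage linear programs.

We give a randomised algorithm that finds a feasible $\epsilon$-optimal point, with high probability, after solving an expected number $\tilde O(nd^5(1+\Lambda/\epsilon)^{d/(d+2)})$ of them. Here $\Lambda$ is the Lipschitz constant of the recourse function in the random parameters, in coordinates where these are nearly isotropic. If we only use a bound on the variation of the recourse function, as those authors do, we obtain the exponent $d/(d+1)$. The number of scenarios drawn is nearly linear in $1/\epsilon$.

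The exponent $d/(d+2)$ is optimal for every $d$, among algorithms that see the second stage only through values and supergradients, when the number of second-stage constraints is unrestricted.

## 1 Introduction

The subject of this paper is the problem

$$
\max_{x\in S}\ G(x)=\mathbf E[F(x,\xi)],\qquad F(x,\xi)=px+\max\{qu \mid Wu\le b'+Tx-V\xi\}, \tag{1}
$$

where $S\subset\mathbb R^n$ is a polytope and $\xi\in\mathbb R^d$ has a log-concave density. We assume complete recourse, and we call a draw of $\xi$ a *scenario*. We ask how many second-stage linear programs must be solved to find a point within $\epsilon$ of the optimum.

Dyer, Kannan and Stougie [3] treat the case $V=I$, $b'=0$. They analyse a local search for convex optimisation with a membership oracle, and combine it with a sampling estimate of $G$. The oracle problem now has nearly matching quadratic bounds [10, 22], so we concentrate on their final result, Theorem 6.2. It gives a nearly feasible, $\epsilon$-optimal point in time polynomial in $1/\epsilon$ and in several numerical parameters of the instance. Substituting their parameter choices gives a bound of order $\epsilon^{-9}$ on the number of linear programs, up to logarithms.

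Later methods apply to arbitrary distributions. They include the approximation scheme of Shmoys and Swamy [19], sample average approximation [18, 12], stochastic approximation [14], and cutting planes with averaged subgradients [5]. Without a growth condition at the optimum, the best of these bounds is of order $\epsilon^{-2}$.

For small $d$ one can use quadrature. The optimal randomised rule for convex integrands on a cube, due to Katscher, Novak and Petras [8], needs order $\epsilon^{-2d/(d+4)}$ function values for a single integral. Other improvements need more structure. Levi, Perakis and Uichanco [11] exploit log-concavity in the one-dimensional newsvendor problem. Quasi-Monte Carlo methods may approach $\epsilon^{-1}$ when the effective dimension is low [6]. Buchheim [1] obtains logarithmic dependence on $1/\epsilon$ by exact integration, when both $d$ and the number of second-stage constraints are fixed.

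We show that the exponent can be brought below 1 in every dimension, with no growth condition and with a factor polynomial in $d$. Suppose that $\xi$ is nearly isotropic, which can be arranged by a change of coordinates. Theorem 6.1 gives an exactly feasible, $\epsilon$-optimal point with high probability. The expected number of second-stage programs is

$$
\tilde O\big(nd^5(1+\Lambda/\epsilon)^{d/(d+2)}\big)
$$

if $F(x,\cdot)$ is $\Lambda$-Lipschitz. It is

$$
\tilde O\big(n\min\{1+L/\epsilon,\ d^5(1+L/\epsilon)^{d/(d+1)}\}\big)
$$

if $F(x,\cdot)$ varies by at most $L$ on the support of $\xi$, which is the hypothesis of [3]. The notation $\tilde O$ hides logarithms listed in Section 6. Theorem 4.1 shows that no black-box algorithm improves the exponent $d/(d+2)$ over the class (1). This exponent is smaller than the quadrature exponent $2d/(d+4)$, so optimising $G$ is asymptotically cheaper than evaluating it once by an optimal general rule.

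The main tool is an exponential inequality, Lemma 5.1. On any convex set of scenarios, it bounds the harmful fluctuation of a supergradient at $x$ by the extent to which $F(x,\cdot)$ fails to be affine there. No information about the unknown optimum is needed. We apply the inequality twice: to the whole distribution, and to the cells of a random grid. In a cell where $F(x,\cdot)$ is nearly affine, a few solved scenarios can then stand for all the others.

Several ingredients are borrowed. The inequality has the form of the central condition of learning theory [4]. Its proof tilts a log-concave measure by a bounded concave function, a device used by Delalande and Mérigot [2] for the stability of optimal transport. Subsampling within strata goes back to Neyman [16], and allocating samples by local nonlinearity is familiar from adaptive quadrature [8]. Higle and Sen [7] also avoid solving every scenario, by reusing dual solutions.

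In Section 2 we describe a cutting-plane method that tolerates random errors. Section 3 states our assumptions, and Section 4 proves the lower bound. In Section 5 we design the subroutine that estimates supergradients. Section 6 combines the two algorithms.

## 2 Cutting planes with random errors

In this section $G$ is any concave function on $S=\{x\mid Ax\le b\}$. We write $B(x,r)$ for a Euclidean ball and $e_i$ for a coordinate vector. Arithmetic is over the reals, and constants in $O(\cdot)$ are absolute.

**Assumptions A:**

1. We are given $x_0,R_{\rm in},R_{\rm out}$ with $B(x_0,R_{\rm in})\subseteq S\subseteq B(x_0,R_{\rm out})$.
2. An oracle, called at $x\in S$, uses fresh randomness to return a vector $\hat g$ with $\|\hat g\|\le\Gamma$. For each fixed $y\in S$,
$$\Pr\{G(y)-G(x)>\hat g(y-x)+\delta\}\le\eta'.$$

Assumption A.2 does not require the inequality to hold for all $y$ simultaneously. We use the following form of a known result.

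**Theorem 2.1** (Vaidya [21]) *Let $0<r<R_{\rm out}$. There is a deterministic procedure that proposes points $x_1,x_2,\dots$, and receives a non-zero vector $h_t$ after each proposal. Whatever these vectors are, it stops after at most $M=O(n\log(2nR_{\rm out}/r))$ proposals. The set*
$$\{y\in B(x_0,R_{\rm out})\mid h_t(y-x_t)\ge0\text{ for all }t\}$$
*then contains no ball of radius $r$. The running time is polynomial in $n$ and $\log(R_{\rm out}/r)$.* □

Put $\alpha=\min\{1,\delta/(2\Gamma R_{\rm out})\}$ and $r=\alpha R_{\rm in}/2$, and let $M$ be the corresponding bound. The algorithm is shown in Figure 1. Its last step is a linear program, which computes an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [15].

```
Procedure Cut
begin
    I ← ∅;
    for each point x_t proposed by Vaidya's procedure do
        if x_t violates a constraint A_i x ≤ b_i then h_t ← −A_i;
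        else
            h_t ← the oracle's answer at x_t; add t to I;
            if h_t = 0 then return x_t;
    endfor;
    find weights λ_t ≥ 0 (t ∈ I), with sum 1, that minimise
        the maximum over y ∈ S of Σ λ_t h_t(y − x_t);
    return Σ λ_t x_t;
end;
```

Figure 1: The Procedure Cut

**Theorem 2.2** *Under Assumptions A, Procedure Cut calls the oracle at most $M$ times and returns a point $\bar x\in S$. For each fixed $y\in S$, we have $G(\bar x)\ge G(y)-2\delta$ with probability at least $1-M\eta'$.*

PROOF. With probability at least $1-M\eta'$,
$$G(y)-G(x_t)\le h_t(y-x_t)+\delta\qquad(t\in I).$$
This settles the case $h_t=0$, so assume that the loop runs to its end.

Suppose some $z\in S$ has $h_t(z-x_t)>\delta$ for every $t\in I$. The set $z+\alpha(S-z)$ lies in $S$ and contains a ball of radius $r$. Its points are within $2\alpha R_{\rm out}\le\delta/\Gamma$ of $z$, so they satisfy every cut. This contradicts Theorem 2.1.

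Hence $I\neq\emptyset$ and $\max_{z\in S}\min_{t\in I}h_t(z-x_t)\le\delta$. By the minimax theorem, the chosen weights satisfy $\sum_t\lambda_th_t(y-x_t)\le\delta$. Concavity now gives
$$G(y)-G(\bar x)\le\sum_t\lambda_t\big(G(y)-G(x_t)\big)\le2\delta. \qquad\square$$

## 3 Two-stage stochastic programming

We return to (1). We assume that the second-stage program is feasible and bounded for every right-hand side. Then $F$ is finite and concave on $\mathbb R^n\times\mathbb R^d$, *jointly* in its two arguments. Our algorithm uses no other feature of linear programming.

Solving the second stage at $(x,\xi)$ gives $F(x,\xi)$ and a basic optimal dual solution $\pi$. The vector $g(x,\xi)=p+\pi T$ is a supergradient of $F(\cdot,\xi)$ at $x$. We call this operation a *solve*, and we suppose that $\pi$ is selected by a fixed measurable rule.

**Assumptions B:**

1. We can draw independent scenarios from a log-concave density $f$ on $\mathbb R^d$, with support $\Omega$.
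2. The coordinates are nearly isotropic: $\|\mathbf E\xi\|\le1$ and $\frac12I\preceq{\rm Cov}(\xi)\preceq2I$.
3. The polytope $S$ satisfies A.1, and $\|g(x,\xi)\|\le\Gamma$ for all $x\in S$ and all $\xi$.
4. For a given positive number $L$ or $\Lambda$, one of the following holds:
   - (a) for each $x\in S$, the function $F(x,\cdot)$ varies by at most $L$ on $\Omega$;
   - (b) for each $x\in S$, the function $F(x,\cdot)$ is $\Lambda$-Lipschitz on $\mathbb R^d$.

We put $(K,\kappa)=(L,1)$ in case (a), and $(K,\kappa)=(\Lambda,2)$ in case (b).

Condition B.2 is a normalisation. The empirical mean and covariance of polynomially many scenarios provide such coordinates with high probability (see [13]), and no solve is needed for this. The change of coordinates leaves $L$ unaltered. It multiplies a Lipschitz constant by at most $(2\|{\rm Cov}(\xi)\|)^{1/2}$, where the covariance is the original one.

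The dual polyhedron has finitely many vertices. Therefore B.4(b) always holds for some $\Lambda$, and $\log\Gamma$ can be bounded by a polynomial in the input size. Condition B.4(a) follows from Assumption B.5 of [3], with twice the constant used there. We do not need the Lipschitz condition on $\log f$ imposed in [3].

## 4 Complexity

We first determine how far the number of solves can be reduced. In this section an algorithm knows $S$ and $f$, and has unlimited computing power. It may query any pair $(x,\xi)\in\mathbb R^n\times\mathbb R^d$, and receives the value of $F$ and a supergradient in both arguments. It has no other access to $F$.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $n,d\ge1$, $K>0$ and $0<\epsilon\le cK/(d^2n^{2/d})$, and let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^d$. There are a cube $S$ and a finite family of problems (1), satisfying Assumptions B with $L=\Lambda=K$, such that the following holds. Any randomised algorithm that returns an $\epsilon$-optimal point of $S$ with probability at least $2/3$ on every member makes, on some member, an expected number of queries at least*
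$$c\,d^{-2}(nK/\epsilon)^{d/(d+2)}.$$

PROOF. By rescaling $F$ and $\epsilon$, assume $K=d$. By ignoring at most half the variables, assume that $n$ is a power of two. Put
$$P=\Big(\frac{10^{-22}n}{d\epsilon}\Big)^{d/(d+2)},\qquad \gamma=\sqrt{n/P}.$$
For small enough $c$ we have $P\ge4n$, and so $\gamma\le\frac12$. It suffices to show that $P/200$ queries are needed.

Let $k$ be the least power of two with $k^d\ge10^8P$. Set $\rho=1/k$ and $h=\gamma\rho^2/(800d)$. Since $\rho^2\ge10^{-17}P^{-2/d}$, we have
$$\epsilon\le\gamma h/100. \tag{2}$$

Write $\omega=\xi/\sqrt{12}$. Divide its range $[-\frac12,\frac12]^d$ into $k^d$ cubes of side $\rho$, with centres $c_i$. Split the indices into $n$ groups of equal size, and let $j(i)$ be the group of $i$. For signs $\zeta_i=\pm1$, define
$$F(x,\xi)=-\max_i\big\{c_i\omega-\tfrac12\|c_i\|^2+\zeta_ix_{j(i)}\big\},\qquad S=[-h,h]^n .$$
This has the form (1), with one second-stage variable and $k^d$ constraints. For $x\in S$, it varies by at most $d/4+2h\le d$ on $\Omega$, and it is $d$-Lipschitz in $\xi$.

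At $x=0$, the largest term is that of the cube containing $\omega$. It exceeds every other term by at least $\rho$ times the distance from $\omega$ to the boundary of that cube. This margin is at most $2h$ with probability at most $4dh/\rho^2$. For $x\in S$, the same term falls short of the maximum only on that event, and then by at most $2h$. If $\beta_j$ is the average sign in group $j$, it follows that
$$G(x)=G(0)-\frac1n\sum_j\beta_jx_j-e(x),\qquad 0\le e(x)\le\frac{8dh^2}{\rho^2}=\frac{\gamma h}{100}. \tag{3}$$

Choose $s\in\{\pm1\}^n$ uniformly. Given $s$, choose the $\zeta_i$ independently, with means $\gamma s_{j(i)}$. Each group has at least $10^8/\gamma^2$ members, so $\mathbf E|\beta_j-\gamma s_j|\le10^{-4}\gamma$. Thus, with probability at least $0.99$,
$$\frac1n\sum_j|\beta_j-\gamma s_j|\le\frac{\gamma}{100}.$$
On this event, compare an $\epsilon$-optimal $x$ with the point $-hs$. Using (2) and (3), we get $\frac1n\sum_j(s_jx_j+h)\le0.04h$. Hence $-{\rm sign}(x_j)=s_j$ for all but a fraction $0.04$ of the indices. The algorithm therefore estimates $s$ with an expected fraction of errors at most $0.04+0.01+\frac13<0.39$.

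Next we show that a query reveals few signs. List the pairs $(i,\sigma)$, $\sigma=\pm1$, in decreasing order of $c_i\omega-\frac12\|c_i\|^2+\sigma x_{j(i)}$, breaking ties by a fixed rule. Read the signs along this list until $\zeta_i=\sigma$. That pair determines the value and a supergradient, which the oracle returns. Given $s$ and the past, each sign read for the first time ends the search with probability at least $(1-\gamma)/2\ge\frac14$. So, if the expected number of queries is $Q$, the expected number of distinct signs read is at most $4Q$.

We finish with Assouad's argument (see [20]). Consider the law of the record of signs read, together with the algorithm's random choices. Let $N_j$ be the number of signs read in group $j$. By the chain rule, the relative entropy between the laws under $s$ and under $s$ with $s_j$ reversed is
$$\gamma\ln\frac{1+\gamma}{1-\gamma}\ \mathbf E_s[N_j]\le3\gamma^2\,\mathbf E_s[N_j].$$
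By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $s$ and $j$, is at most $\sqrt{6\gamma^2Q/n}=\sqrt{6Q/P}$. Any estimate of $s$ thus has an expected fraction of errors at least $\frac12(1-\sqrt{6Q/P})$. Comparison with $0.39$ gives $Q\ge P/200$. □

These programs have many more constraints than random parameters. The theorem therefore concerns the class (1). It does not apply to the subclass $V=I$, or to methods that inspect the constraint matrices.

## 5 Computation of a supergradient

We now build the oracle of Assumption A.2. We need the following facts.

**Theorem 5.1** (Prékopa–Leindler; see [17]) *Let $\xi$ have a log-concave density on a convex set $C$. Suppose that non-negative measurable functions satisfy $w(\frac{\xi'+\xi''}2)^2\ge w_0(\xi')w_1(\xi'')$ for all $\xi',\xi''\in C$. Then $(\mathbf E\,w(\xi))^2\ge\mathbf E\,w_0(\xi)\ \mathbf E\,w_1(\xi)$.* □

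**Theorem 5.2** (Lovász and Vempala [13, Theorem 5.14 and Lemma 5.17]) *There is an absolute constant $c_0\in(0,1)$ such that every isotropic log-concave density $f$ on $\mathbb R^d$ satisfies $f\ge c_0^d\sup f$ on $B(0,\frac19)$. For every log-concave $\xi$ and $t>1$,*
$$\Pr\{\|\xi\|>t(\mathbf E\|\xi\|^2)^{1/2}\}\le e^{1-t}. \qquad\square$$

The next lemma compares the slope of $F$ over half a segment with its mean slope over the whole segment.

**Lemma 5.1** *Let $F$ be finite and jointly concave, and let $\xi$ have a log-concave density on a bounded convex set $C$. For $x,y\in\mathbb R^n$, put $z=(x+y)/2$ and*
$$D(\xi)=F(y,\xi)-F(x,\xi),\qquad H(\xi)=2\big(F(z,\xi)-F(x,\xi)\big).$$
*Suppose that one of the following holds:*

1. *$2F(x,\xi)-F(x,\xi')-F(x,2\xi-\xi')\le\ell$ for all $\xi,\xi'\in C$;*
2. *each of $F(x,\cdot)$ and $F(y,\cdot)$ varies by at most $\ell/2$ on $C$.*

*Then, whenever $t\ge0$ and $80t\ell\le1$,*
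$$\mathbf E\exp\big(-t(H-\mathbf ED)\big)\le1 .$$

PROOF. We may assume $\ell>0$. Concavity gives $H\ge D$. We claim that there is an affine function $\psi$ such that
$$-\ell\le F(x,\xi)-\psi(\xi)\le0,\qquad H(\xi)\ge D(\xi')-\ell\qquad(\xi,\xi'\in C). \tag{4}$$
Under condition 2, take $\psi$ constant, and note that $D$ varies by at most $\ell$.

Under condition 1, let $\psi$ support $F(x,\cdot)$ at some $\xi_0\in C$. The values of $F(x,\cdot)-\psi$ at $\xi$ and at $2\xi_0-\xi$ are non-positive, and their sum is at least $-\ell$. This proves the first part of (4). The second part follows from condition 1 and
$$2F(z,\xi)\ge F(y,\xi')+F(x,2\xi-\xi').$$

Let $\bar D=\sup_CD$, and define
$$\phi_0=F(x,\cdot)-\psi,\qquad\phi_1=F(y,\cdot)-\psi-\bar D,\qquad\phi=F(z,\cdot)-\psi-\bar D/2 .$$
Subtract $\bar D$ from both $D$ and $H$, which does not alter the assertion. On $C$ we now have
$$D=\phi_1-\phi_0\le0,\qquad H=2(\phi-\phi_0)\ge-\ell,\qquad-\ell\le\phi_0\le0,\qquad\phi_1\le0 .$$
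If $\mathbf ED\le-\ell$, then $H\ge\mathbf ED$ and we are done. Otherwise put
$$Z=\min\{H,-2\phi_0\},\qquad D'=\max\{D,-\ell\},\qquad\Delta=\mathbf E(Z-D).$$
Then $D\le D'\le Z\le2\ell$ and $0\le\Delta\le3\ell$. We will bound the variance of $Z$ by a multiple of $\ell\Delta$.

Let $s=1/(4\ell)$. Joint concavity and $\phi_0,\phi_1\le0$ allow us to apply Theorem 5.1 to
$$w=e^{s\min\{\phi,0\}},\qquad w_0=e^{s\phi_0},\qquad w_1=e^{s\phi_1}.$$
Let $\nu$ be the law of $\xi$ reweighted by $e^{s\phi_0}$ and normalised. Its density with respect to the original law lies in $[e^{-s\ell},e^{s\ell}]$. Writing $Y=e^{sD/2}\in(0,1]$, the conclusion of Theorem 5.1 becomes
$$\mathbf E_\nu e^{sZ/2}\ge(\mathbf E_\nu Y^2)^{1/2}.$$
Consequently,
$$
{\rm Var}_\nu Y\le2\big((\mathbf E_\nu Y^2)^{1/2}-\mathbf E_\nu Y\big)\le2\,\mathbf E_\nu\big(e^{sZ/2}-e^{sD/2}\big)\le se^{s\ell}\,\mathbf E_\nu(Z-D)\le se^{2s\ell}\Delta .
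$$
Under the original law, therefore, ${\rm Var}\,Y\le se^{3s\ell}\Delta$.

Now $D'=(2/s)\ln\max\{Y,e^{-s\ell/2}\}$ is a function of $Y$ with Lipschitz constant $(2/s)e^{s\ell/2}$. Hence
$${\rm Var}\,D'\le(4/s)e^{4s\ell}\Delta=16e\,\ell\Delta .$$
Also $0\le Z-D'\le3\ell$, so $\mathbf E(Z-D')^2\le3\ell\Delta$. Together these give
$$\mathbf E(Z-\mathbf ED)^2={\rm Var}\,Z+\Delta^2\le(\sqrt{16e}+\sqrt3)^2\ell\Delta+3\ell\Delta\le73\,\ell\Delta .$$

Finally, $t(Z-\mathbf ED)\ge-t\ell\ge-1$, and $e^{-v}\le1-v+v^2$ for $v\ge-1$. Since $H\ge Z$,
$$\mathbf E\exp\big(-t(H-\mathbf ED)\big)\le1-t\Delta+73t^2\ell\Delta\le1 . \qquad\square$$

To use the lemma we truncate the distribution. For $\delta>0$, put
$$\theta=(2+4\sqrt d\,K/\delta)^{-1},\qquad R=\sqrt{3d}\,\big(1+2\ln(1/\theta)\big).$$
Let $f_R$ be the density of $\xi$ conditioned on $B(0,R)$, and let $G_R$ be the corresponding objective. The density $f_R$ is log-concave, and we sample from it by rejection.

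**Lemma 5.2** *Under Assumptions B, $|G-G_R|\le\delta$ on $S$. Moreover, for all $v\in\mathbb R^d$,*
$$\int|f_R(\xi+v)-f_R(\xi)|\,d\xi=O(d\|v\|_1).$$

PROOF. We have $\mathbf E\|\xi\|^2\le3d$, so Theorem 5.2 gives $\Pr\{\|\xi\|>R\}\le\theta^2\le\frac14$. Couple the two laws by redrawing $\xi$ from $f_R$ when it falls outside the ball. In case (a), the objective changes by at most $L\theta^2\le\delta$. In case (b), by Cauchy–Schwarz, it changes by at most
$$2\Lambda\,\mathbf E\big[\|\xi\|\,1_{\|\xi\|>R}\big]\le2\Lambda\sqrt{3d}\,\theta\le\delta .$$

For the second assertion, it suffices by the triangle inequality to consider $v=ae_i$. For $\xi'\in e_i^\perp$, let $f^*(\xi')$ be the supremum of $f$ on the line through $\xi'$ parallel to $e_i$. On that line $f_R$ is unimodal and at most $\frac43f^*(\xi')$. The integral is thus at most $\frac83|a|\int f^*$, and we must show that $\int f^*=O(d)$.

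By B.2 and Theorem 5.2, $f\ge c_0^d\sup f$ on $B(\mathbf E\xi,\frac1{13})$. Put $\lambda=1/(d+1)$. For $w$ in this ball and any point $\xi$, log-concavity gives
$$f\big((1-\lambda)\xi+\lambda w\big)\ge c_0f(\xi).$$
Let $w$ range over the diameter parallel to $e_i$. We find that the integral of $f$ along the parallel line through $(1-\lambda)\xi'+\lambda\mathbf E\xi$ is at least $\frac2{13}\lambda c_0f^*(\xi')$. Integration over $\xi'$ yields
$$1\ge(1-\lambda)^{d-1}\tfrac2{13}\lambda c_0\int f^*,$$
as required. □

Set $\ell=2L$ in case (a), and $\ell=4\Lambda R$ in case (b). For $x,y\in S$, Lemma 5.1 then applies with this $\ell$ to every convex subset of $\Omega\cap B(0,R)$ of positive measure. In case (a) we use condition 2, and in case (b) condition 1.

On small cubes we can often certify a much smaller value. Given a sample size $m$, put
$$J=m^{d/(d+\kappa)},\qquad\rho=4R\,m^{-1/(d+\kappa)},\qquad a=3d\rho/2,$$
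and define
$$\sigma_i(c)=2F(x,c)-F(x,c+ae_i)-F(x,c-ae_i)\ge0,\qquad\sigma(c)=\max_i\sigma_i(c).$$
Computing $\sigma(c)$ takes $2d+1$ solves.

**Lemma 5.3** *A cube $C$ with centre $c$ and side $\rho$, parallel to the axes, satisfies condition 1 of Lemma 5.1 with $2\sigma(c)$ in place of $\ell$.*

PROOF. Let $\psi$ support $F(x,\cdot)$ at $c$. The function $w=\psi-F(x,\cdot)$ is convex and non-negative, and $w(c+ae_i)+w(c-ae_i)=\sigma_i(c)$. So $w\le\sigma(c)$ on the convex hull of the points $c\pm ae_i$.

This hull contains the cube with centre $c$ and side $3\rho$. It therefore contains $\xi'$ and $2\xi-\xi'$ whenever $\xi,\xi'\in C$. The expression in condition 1 equals $w(\xi')+w(2\xi-\xi')-2w(\xi)$, which is at most $2\sigma(c)$. □

The subroutine is given in Figure 2.

```
Procedure Gradient(x)
begin
    draw ξ_1, ..., ξ_m independently from f_R;
    if m ≤ 16 d^4 R J then return the average of the g(x, ξ_i);
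    take the grid of cubes of side ρ, translated by an
        independent uniform vector in [0, ρ)^d;
    for each cube C that contains n_C ≥ 1 of the scenarios do
        ℓ_C ← min{ℓ, 2σ(c)}, where c is the centre of C;
        k_C ← max{1, ⌈n_C ℓ_C / ℓ⌉};
        g_C ← the average of g(x, ξ_i) over the first k_C
              scenarios in C;
    endfor;
    return Σ (n_C / m) g_C;
end;
```

Figure 2: The Procedure Gradient

**Theorem 5.3** *Under Assumptions B, let $x,y\in S$, and let $\hat g$ be the output of Gradient$(x)$. Then $\|\hat g\|\le\Gamma$, and*
$$\Pr\{G_R(y)-G_R(x)>\hat g(y-x)+\delta\}\le\exp\Big(-\frac{m\delta}{160\,\ell}\Big).$$

PROOF. The output is a convex combination of vectors $g(x,\xi_i)$, which gives the bound on its norm. Expectations below are under $f_R$. Let $z,D,H$ be as in Lemma 5.1, and put
$$X(\xi)=g(x,\xi)(y-x),\qquad\tau=1/(160\ell).$$
By Markov's inequality, it suffices to prove
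$$\mathbf E\exp\big(-\tau m\,\hat g(y-x)\big)\le\exp(-\tau m\,\mathbf ED). \tag{5}$$
If no grid is used, (5) follows from $X\ge H$, Lemma 5.1 and independence.

Otherwise, fix the grid. Write $\mathbf E_C$ for expectation conditional on $\xi\in C$. This conditional law is again log-concave. Apply Lemma 5.1 to it, with the pair $x,z$ in place of $x,y$. The constant $\ell_C$ is admissible, by the choice of $\ell$ and by Lemma 5.3.

For this pair, the difference over the whole segment is $H/2$. Twice the difference over half the segment is
$$2\big(F(x+\tfrac14(y-x),\xi)-F(x,\xi)\big)\le X(\xi)/2 .$$
Hence
$$\mathbf E_C\,e^{-tX}\le\exp(-t\,\mathbf E_CH)\qquad\text{if }t\ge0\text{ and }160t\ell_C\le1. \tag{6}$$

Now condition also on the cube $C_i$ in which each $\xi_i$ lies. This fixes all $n_C$ and $k_C$, and the scenarios remain independent, with the conditional laws of their cubes. Since $n_C\ell_C/\ell\le k_C\le n_C$, we may use (6) with $t=\tau n_C/k_C$ for each of the $k_C$ scenarios selected in $C$. The conditional expectation of the exponential in (5) is therefore at most
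$$\prod_C\exp(-\tau n_C\,\mathbf E_CH)=\prod_{i=1}^m\exp(-\tau\,\mathbf E_{C_i}H).$$
The cubes $C_i$ are independent. By Jensen's inequality, each factor has expectation at most $\mathbf Ee^{-\tau H}$. A second application of Lemma 5.1, to the whole distribution and the pair $x,y$, bounds this by $e^{-\tau\mathbf ED}$. This proves (5). □

**Theorem 5.4** *Under Assumptions B, the expected number of solves in Procedure Gradient is $O(\min\{m,\ d^4R\,m^{d/(d+\kappa)}\})$.*

PROOF. This is clear if no grid is used. Otherwise $m>16d^4RJ$, and in particular $m^{1/(d+\kappa)}\ge4$. The number of cubes that meet $B(0,R)$ is then at most
$$(2R/\rho+2)^d=\big(\tfrac12m^{1/(d+\kappa)}+2\big)^d\le J .$$
So the expected number of solves is at most
$$(2d+2)J+m\,\mathbf E[\ell_{C_1}]/\ell, \tag{7}$$
where the expectation is over both $\xi_1$ and the grid.

Because the grid is translated uniformly, the centre of $C_1$ is $c=\xi_1+U$. Here $U$ is uniform on $[-\rho/2,\rho/2]^d$ and independent of $\xi_1$. For any bounded measurable function $w$, conditioning on $U$ and using Lemma 5.2 gives
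$$\mathbf E\big[w(c-ae_i)-w(c)\big]=O(da\sup|w|). \tag{8}$$

In case (b), take $w(\xi)=F(x,\xi+ae_i)-F(x,\xi)$. Then $|w|\le\Lambda a$, and the left-hand side of (8) is $\mathbf E\sigma_i(c)$. Summing over $i$, we obtain $\mathbf E\ell_{C_1}=O(\Lambda d^2a^2)$. Thus
$$\mathbf E[\ell_{C_1}]/\ell=O(d^4\rho^2/R)=O\big(d^4R\,m^{-2/(d+2)}\big).$$

In case (a), let $\mathcal E$ be the event that one of the points $c$, $c\pm ae_i$ lies outside $\Omega$. Each of these points is $\xi_1+v$, with $v$ independent of $\xi_1$ and $\|v\|_1\le2a$. Lemma 5.2 therefore gives $\Pr(\mathcal E)=O(d^2a)$.

Clip $F(x,\cdot)$ to an interval of length $L$ that contains its values on $\Omega$, and let $\tilde\sigma_i$ be the second differences of the clipped function. Then $|\tilde\sigma_i|\le2L$, and $\mathbf E\tilde\sigma_i(c)=O(Lda)$ by (8). Outside $\mathcal E$ we have $\tilde\sigma_i(c)=\sigma_i(c)\ge0$. Hence
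$$\mathbf E\ell_{C_1}\le2L\Pr(\mathcal E)+2\sum_i\big(\mathbf E\tilde\sigma_i(c)+2L\Pr(\mathcal E)\big)=O(Ld^3a),$$
so that $\mathbf E[\ell_{C_1}]/\ell=O(d^4R\,m^{-1/(d+1)})$.

In both cases (7) is $O(d^4RJ)$, and $d^4RJ<m$. □

## 6 Random cuts for the recourse problem

We now run Procedure Cut on $G_R$, with Procedure Gradient as its oracle. For accuracy $\epsilon>0$ and failure probability $\eta\in(0,\frac12]$, take $\delta=\epsilon/4$ and
$$M=O\Big(n\log\Big(\frac{2nR_{\rm out}}{R_{\rm in}}\Big(1+\frac{\Gamma R_{\rm out}}{\epsilon}\Big)\Big)\Big),\qquad m=\Big\lceil\frac{160\,\ell}{\delta}\ln\frac M\eta\Big\rceil,$$
where $M$ is the bound from Section 2. The notation $\tilde O$ hides a fixed power of the logarithms of $n$, $d$, $K/\epsilon$, $1/\eta$, $R_{\rm out}/R_{\rm in}$ and $\Gamma R_{\rm out}/\epsilon$.

**Theorem 6.1** *Under Assumptions B, the combination of Cut and Gradient returns a point $\bar x\in S$ which, with probability at least $1-\eta$, satisfies*
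$$G(\bar x)\ge\max_{x\in S}G(x)-\epsilon .$$
*The expected number of solves is*
$$\tilde O\big(n\min\{1+L/\epsilon,\ d^5(1+L/\epsilon)^{d/(d+1)}\}\big)\qquad\text{under B.4(a)},$$
$$\tilde O\big(nd^5(1+\Lambda/\epsilon)^{d/(d+2)}\big)\qquad\text{under B.4(b)}.$$
*The expected number of scenarios is $\tilde O(n(1+L/\epsilon))$ in the first case and $\tilde O(n\sqrt d\,(1+\Lambda/\epsilon))$ in the second. The remaining arithmetic is bounded by $1+K/\epsilon$ times a polynomial in the input size and the logarithms above.*

PROOF. Let $x^*$ maximise $G$ on $S$. By Theorem 5.3, Assumption A.2 holds for $G_R$ with $\eta'=\eta/M$. Theorem 2.2, with $y=x^*$, gives $G_R(\bar x)\ge G_R(x^*)-2\delta$ with probability at least $1-\eta$. Lemma 5.2 then gives $G(\bar x)\ge G(x^*)-4\delta$.

There are at most $M=\tilde O(n)$ calls of Gradient, and $R=\tilde O(\sqrt d)$. We have $m=\tilde O(1+L/\epsilon)$ in case (a), and $m=\tilde O(\sqrt d\,(1+\Lambda/\epsilon))$ in case (b). The bounds on the number of solves follow from Theorem 5.4.

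Each call draws at most $4m/3$ scenarios in expectation, and groups them into cubes by sorting. The other work consists of Vaidya's procedure, feasibility tests and one linear program for the weights. □

If $f$ is given by function values, as in [3], scenarios can be generated by a log-concave sampler [13, 9], under the usual initialisation assumptions. An error in total variation adds at most that amount, per scenario, to the failure probability.

For small $\epsilon$, Theorems 4.1 and 6.1 determine the black-box complexity under B.4(b) up to a factor $d^7n^{2/(d+2)}$ and logarithms. They also determine it under B.4(a) when $d$ is unrestricted. Taking $d=\lceil\ln(nL/\epsilon)\rceil$ in Theorem 4.1 shows that $nL/\epsilon$ solves are necessary up to logarithms, provided $\epsilon/L$ is at most a small multiple of $d^{-2}$.

## 7 Postlude

We have found the exponent of $1/\epsilon$ in the black-box complexity of two-stage problems with $d$ log-concave parameters in the right-hand side and a Lipschitz recourse function. The grid helps only when $K/\epsilon$ is at least exponential in $d$. In higher dimensions the algorithm simply averages supergradients, and its cost is nearly linear in $1/\epsilon$. We have not tried to optimise the constants or the power of $d$.

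Two gaps remain. The upper and lower bounds differ by the factor $n^{2/(d+2)}$, which might be removed by sharing information between successive cuts. Also, if the bound may depend polynomially on $L$ but not on $\Lambda$, we have only located the exponent between $d/(d+2)$ and $d/(d+1)$. The loss comes from our treatment of the boundary of $\Omega$, and cells adapted to that boundary may remove it.
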